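# Measure the Gap: An Exact Law for the Modality Gap in Multi-modal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models such as CLIP place images and texts in two separate cones. We derive the distance between these cones. For any data and any encoders that are nearly calibrated and have regular outputs, the squared gap is approximately $(1-\kappa)$ times the sum of the two average within-modality cosines, where $\kappa$ is the average cosine of a matched pair. We then solve a model completely. For high-dimensional Gaussian features with canonical correlation $\rho$ and normalized affine heads, every global minimizer of the CLIP loss has limiting gap
$$\Delta=\sqrt{2(1-\rho)(1-\tau/\tau_c)_+},$$
where $\tau$ is the temperature and $\tau_c$ is explicit. This holds once the logarithm of the batch size exceeds the mutual information by a constant factor. With wide embeddings, large batches and $\tau<\tau_c$, the formula extends to general spectra, with $\rho$ the smallest canonical correlation. At low temperature the modalities also stay apart for ReLU encoders of any fixed depth and for every batch size. None of these results assumes anything about initialization.

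## 1 Introduction

Liang et al. [1] found that CLIP [2] and related models embed two modalities in disjoint regions of the sphere, and named this the *modality gap*. They traced it to narrow cones that exist at random initialization and that the contrastive loss then preserves. Their experiments show three further effects. The gap shrinks as the temperature rises, it is tied to mismatched pairs, and it reopens after being removed at initialization. They left open how, and by how much, misalignment in the data affects the gap.

Later theory gives conditions under which a gap survives training or the two modalities differ at an optimum (Sec. 5). To our knowledge, it does not derive the cones or predict their distance from the data and the temperature.

We do so in three parts. **(1)** A softmax over noisy pairs needs scores of a definite spread. At low temperature this spread uses only part of the unit norm, and the rest is stored in a constant vector, which creates a cone. **(2)** Normalizing the outputs subtracts a quadratic term from each score, with weight equal to the matched-pair cosine. The optimal score needs such a term, with weight equal to the correlation between the modalities. **(3)** Matching the two weights fixes the angle between the cones.

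The **contributions** are as follows:

1. We prove a distribution-free, non-asymptotic identity that links the gap, the cone effect and the matched-pair cosine (Theorem 1).
2. We determine the limiting cones and gap of all global minimizers at every temperature, for Gaussian features and a narrow embedding. We also locate the batch size at which the gap becomes forced (Theorem 2).
3. We prove the same formula below the critical temperature for general spectra and wide embeddings (Theorem 3).
4. We show that the separation persists for deep ReLU encoders in fixed dimension and at any batch size (Theorem 4).

All proofs are in Appendix A.

## 2 A Trained Cone Induces A Modality Gap

### 2.1 Background: contrastive loss

Let $(x,y)$ be a matched image and text. Two encoders produce almost surely nonzero outputs $f=f(x)$ and $g=g(y)$ in $\mathbb R^d$. The embeddings are $u=f/\|f\|$ and $v=g/\|g\|$. The score is $s(x,y)=\beta\cos(f,g)$, where $\beta=1/\tau$. For $N$ independent pairs, put
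$$\mathcal L_1=\mathbb E\log\Big(\frac1N\sum_{j=1}^N e^{s(x_1,y_j)-s(x_1,y_1)}\Big).$$
Define $\mathcal L_2$ by exchanging the modalities, and let $\mathcal L=(\mathcal L_1+\mathcal L_2)/2$. This is the expected CLIP loss minus $\log N$. For $N=\infty$, the average over $j$ is an expectation over an independent text [3].

We describe the geometry by
$$\mu_u=\mathbb Eu,\qquad \mu_v=\mathbb Ev,\qquad \kappa=\mathbb E\langle u,v\rangle,\qquad \Delta=\|\mu_u-\mu_v\|.$$
Here $\Delta$ is the gap distance of [1]. The number $\|\mu_u\|^2$ is the average cosine between two independent images, which is how [1] measures the cone effect.

### 2.2 The gap law

**Setting.** The data and encoders are arbitrary, scaled so that $\mathbb E\|f\|^2=\mathbb E\|g\|^2=1$. Take $N=\infty$, assume that the mutual information $I(f;g)$ is finite, and put
$$\varepsilon=\mathcal L+I(f;g)\ge0 .$$
This *calibration error* is at most the excess of $\mathcal L$ over the loss of the best possible score function.

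Let $g_t=\mathbb Eg+e^t(g-\mathbb Eg)$ be the dilation of $g$ about its mean. Suppose that for $|t|\le1$,
$$\mathrm{KL}(g_t\,\|\,g)\le Jt^2,\qquad \mathbb E\Big(\frac{\|g_t\|}{(\mathbb E\|g_t\|^2)^{1/2}}-1\Big)^2\le\delta^2,\tag{1}$$
and likewise for $f$. The first condition says that the cone is solid, and the second that the output norm concentrates.

**Theorem 1** (Gap law). *Let $\eta=\sqrt{(\tau\varepsilon+\delta)(1+\tau J)}$. Then $\langle\mu_u,\mu_v\rangle$ is within $10\eta$ of both $\kappa\|\mu_u\|^2$ and $\kappa\|\mu_v\|^2$. Hence*
$$\big|\Delta^2-(1-\kappa)(\|\mu_u\|^2+\|\mu_v\|^2)\big|\le20\eta .\tag{2}$$
*If $\rho_*$ is the maximal correlation between functions of $x$ and functions of $y$, then also*
$$(\kappa-\rho_*)(2-\|\mu_u\|^2-\|\mu_v\|^2)\le20\eta .$$

Suppose that $\eta$ is small, that $\kappa$ is bounded away from $0$, and that $\|\mu_u\|$ is bounded away from $0$ and $1$. Theorem 1 then says that the two cones are about equally narrow, and that the cosine between their axes is about $\kappa$. Noise in the pairing keeps $\kappa$ below one, so the two modalities cannot share a cone.

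Gaussian outputs satisfy (1) with $J=3d$, and $\delta\to0$ when their covariances tend to zero in operator norm. Thus, when $\tau$ is of order $1/d$, the theorem tolerates any $\varepsilon=o(d)$. Solidity cannot be dropped. If the centered outputs have constant norm and are orthogonal to both means, then rotating one mean toward the other adds a constant to all scores and leaves the loss unchanged.

## 3 Contrastive Learning Creates The Modality Gap

### 3.1 Normalization sets the angle

We now ask when the cones themselves are optimal. Let $x,y$ be jointly Gaussian features, and optimize over all affine heads
$$f=a+Ax,\qquad g=b+By .$$
After whitening and rotating, the coordinate pairs $(x_i,y_i)$ are independent, with canonical correlations $\rho_1\ge\rho_2\ge\cdots$.

The following heuristic explains the theorems. Up to a constant, the best score is the pointwise mutual information [4, 5], which here is
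$$\sum_i\frac{\rho_i}{1-\rho_i^2}\Big[x_iy_i-\frac{\rho_i}2(x_i^2+y_i^2)\Big].$$
Near outputs of unit norm and cosine $\kappa$,
$$\cos(f,g)\approx\kappa+\langle f,g\rangle-\frac\kappa2\big(\|f\|^2+\|g\|^2\big).$$
So $\kappa$ must play the role of the correlation. The proofs show that no other choice of heads does as well.

### 3.2 Narrow embeddings at every temperature

**Setting.** Suppose that the $d$ largest canonical correlations equal a fixed $\rho\in(0,1)$. The feature dimensions and the remaining correlations are arbitrary. Put
$$\tau_c=\frac{1-\rho^2}{\rho\, d},\qquad I_d=-\frac d2\log(1-\rho^2).$$
The number $I_d$ is the most information that the heads can retain.

**Theorem 2** (Phase diagram). *Let $d\to\infty$ and $\tau/\tau_c\to\theta\in(0,\infty)$.*

*(a) Suppose that $\liminf(\log N)/I_d>1$, where $N=\infty$ is allowed. Every sequence of affine heads with $\mathcal L\le\inf\mathcal L+o(d)$ satisfies*
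$$\kappa\to\rho,\qquad \|\mu_u\|^2,\ \|\mu_v\|^2\to(1-\theta)_+,\qquad \Delta^2\to2(1-\rho)(1-\theta)_+ .\tag{3}$$
*If $\theta<1$, the perpendicular bisector of $\mu_u$ and $\mu_v$ separates all but a vanishing fraction of the images and texts.*

*(b) Suppose that $\limsup(\log N)/I_d<1$ and $\theta<1$. Then there are heads for which $u$ and $v$ are both uniform on the sphere and the CLIP loss $\mathcal L+\log N$ tends to zero.*

The cones and the gap appear together at $\tau_c$. Below it, the angle between the cone axes is $\arccos\rho$ at every temperature, and only the width of the cones changes. This happens even when $x$ and $y$ are exchangeable.

### 3.3 Wide embeddings and general spectra

**Setting.** Let $x,y\in\mathbb R^k$ have canonical correlations $\bar\rho\ge\rho_1\ge\dots\ge\rho_k=\rho$, where $0<\rho\le\bar\rho<1$ are fixed. Assume that their empirical distribution converges to a law whose support contains $\rho$. Put
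$$\tau_c=\rho\Big/\sum_{i=1}^k\frac{\rho_i^2}{1-\rho_i^2}.$$

**Theorem 3** (The weakest shared feature sets the gap). *Let $N=\infty$, $d\ge2k+2$, $k\to\infty$ and $\tau/\tau_c\to\theta\in(0,1)$. Every sequence of affine heads with $\mathcal L\le\inf\mathcal L+o(1)$ satisfies (3) and the separation statement of Theorem 2(a).*

A wide embedding can also shrink the scores by tilting the image subspace away from the text subspace. The tilt changes the loss by only a bounded amount, although the loss is of order $k$. The proof computes this bounded term and shows that it selects the narrowest possible cones.

### 3.4 Deep encoders and small batches

**Setting.** Fix $N\ge2$ and Gaussian $x,y\in\mathbb R^k$ with canonical correlations in $(0,1)$, the smallest being $\rho$. Fix $d\ge2k+2$. Consider a class of encoders that contains all nonzero affine maps, and whose members are each affine on the cells of some measurable partition with at most $P$ cells. ReLU networks of any fixed architecture with hidden widths at least $2k$ form such a class.

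**Theorem 4** (Separation for ReLU encoders). *Let $\tau\to0$, and take encoders in the class with $\mathcal L\le\inf\mathcal L+o(1)$. There are numbers $\kappa_\tau$, all of whose limit points lie in $[0,\rho]$, such that $\langle u,v\rangle-\kappa_\tau\to0$ in probability. This holds for matched pairs and for independent pairs. In both cases, $\|u-v\|^2\ge2(1-\rho)-o(1)$ with probability tending to one.*

## 4 Implications

**The size of CLIP's gap.** On MSCOCO, [1] reports average within-modality cosines of $0.47$ and $0.51$ and a gap of $0.82$. If these come from the same checkpoint, the law (2) gives $\kappa\approx1-0.82^2/0.98\approx0.31$. This agrees with the value of about $0.3$ commonly quoted for CLIP's matched pairs. It is only a consistency check. We ran no experiments, and the error bound in (2) is too weak to certify it.

**Temperature.** By (3), the squared gap falls linearly in $\tau$ and then stays at zero. A monotone decrease is observed in [1], and a decrease followed by a plateau near zero is observed in [12].

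**Mismatched pairs.** When $\log N$ exceeds $I_d$ by a constant factor, Fano's inequality forces a positive fraction of images to score some wrong text above their own. These are the mismatches of [1]. Theorem 2 therefore proves, in this model, their hypothesis that low temperature and mismatches together produce the gap.

**Initialization.** In Theorem 2(a) with $\theta<1$, heads with vanishing gap have excess loss of order $d$. Any training run that approaches the optimum must open the gap, even from an aligned start.

## 5 Related Work

**Modality Gap and Training Dynamics.** Shi et al. [7] associate the gap with local minima. Zhang et al. [8], Yaras et al. [9] and Chowers et al. [10] give conditions under which an initial gap persists or grows. The experiments of [11, 12] show a gap forming from an aligned start, and [13] links the gap to information imbalance. Our results concern the optimum and do not depend on the algorithm.

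**Modality Gap at the Optimum.** Yi et al. [14] find no gap for unconstrained representations, and obtain one by confining the modalities to prescribed hyperplanes. Bangachev et al. [15] prove nearly complete linear separation of zero-loss configurations under a sign condition on the scores. Cai et al. [16] identify a repulsive term between the two marginals in the population loss. These are the closest results, and none gives the size of the gap in terms of the data. That a constant component of the embeddings acts as a rescaling of the temperature appears in [9, 17]. This observation alone leaves the angle between the cones undetermined.

**Gaussian Models and Proof Ideas.** Baptista et al. [6] analyze Gaussian contrastive learning with unnormalized linear encoders. They show that a bilinear score matches conditional means but not covariances, and they study scores with added quadratic terms. We show that the usual cosine score supplies such terms by opening a gap. Lemma 5 below is a covering argument of the kind used in mismatched decoding [18]. The proof of Theorem 3 uses Gaussian integration by parts as in the Malliavin–Stein method [19].

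## 6 Discussion

In the models solved here, the modality gap is part of the optimal solution. Its angle records the correlation between the modalities, and the temperature sets the width of the cones. This bears on the doubt expressed in [1] about whether the gap should be closed.

The results have limits. They concern the population loss and do not show that gradient descent finds the optimum. Theorem 1 is conditional on calibration and on (1). The exact formula is proved for Gaussian features and affine heads. Theorem 4 bounds distances between embeddings, not between their means. General spectra remain open for narrow embeddings and above $\tau_c$.

## A Proofs

### A.1 The gap law

*Proof of Theorem 1.* Write $a=\mathbb Ef$, $b=\mathbb Eg$ and $\kappa_0=\mathbb E\langle f,g\rangle$.

[Step 1] The Gibbs variational inequality, applied to the law of $g_t$ given $f$, yields
$$\mathcal L_1\ge\beta\big(\mathbb E\cos(f,g_t)-\kappa\big)-I(f;g_t)-\mathrm{KL}(g_t\|g).$$
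Dilation is a bijection, so $I(f;g_t)=I(f;g)$. At $t=0$ we get $\mathcal L_1\ge-I(f;g)$, and the same holds for $\mathcal L_2$. Hence $\mathcal L_1+I(f;g)\le2\varepsilon$, and
$$\mathbb E\cos(f,g_t)-\kappa\le\tau(2\varepsilon+Jt^2).$$

[Step 2] Put $\hat g_t=g_t/(\mathbb E\|g_t\|^2)^{1/2}$ and $F(t)=\mathbb E\langle f,\hat g_t\rangle$. By (1), $|F(t)-\mathbb E\cos(f,g_t)|\le2\delta$. Differentiation gives
$$F'(0)=\kappa_0\|b\|^2-\langle a,b\rangle .$$
The vectors $b$ and $g-b$ are orthogonal in $L^2$. So $\hat g_t$ moves on a unit circle, with an angle $\phi$ that satisfies $\phi'=\frac12\sin2\phi$. Therefore $|F'|\le\frac12$ and $|F''|\le\phi'^2+|\phi''|\le\frac12$. Step 1 at $\pm t$ gives
$$t\,|F'(0)|\le4(\tau\varepsilon+\delta)+(1+\tau J)t^2\qquad(0<t\le1).$$
Optimizing at $t=2\sqrt{(\tau\varepsilon+\delta)/(1+\tau J)}$ yields $|F'(0)|\le4\eta$. If this $t$ exceeds $1$, then $\eta>\frac12$ and the bound is trivial.

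[Step 3] We have $\|\mu_u-a\|,\|\mu_v-b\|\le\delta$ and $|\kappa-\kappa_0|\le2\delta$. Thus
$$\big|\langle\mu_u,\mu_v\rangle-\kappa\|\mu_v\|^2\big|\le\min(2,\,4\eta+6\delta)\le10\eta .$$
The bound for $\mu_u$ is symmetric, and adding the two gives (2). Finally,
$$\kappa-\langle\mu_u,\mu_v\rangle=\mathbb E\langle u-\mu_u,v-\mu_v\rangle\le\tfrac{\rho_*}2\big(2-\|\mu_u\|^2-\|\mu_v\|^2\big).$$
Substituting the two bounds on $\langle\mu_u,\mu_v\rangle$ gives the last claim. ∎

### A.2 Notation and three lemmas

The positive constants $c,C$ do not depend on the dimension. The symbols $O_P,o_P$ refer to bounds in probability, and $\|\cdot\|_*$ is the nuclear norm. We use three standard facts about Gaussian vectors of any dimension.

- **(G1)** A nonzero polynomial $Q$ of degree at most $j$ satisfies $\mathbb P(|Q|\le t\|Q\|_{L^2})\le C_jt^{1/j}$ [20]. So $O_P$ and $o_P$ bounds on such polynomials also hold in $L^2$.
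- **(G2)** The $L^p$ norms, $1\le p<\infty$, of a polynomial of bounded degree are comparable [19]. If the covariance is bounded above and below, the variance of a quadratic is comparable to the sum of squares of its nonconstant coefficients.
- **(G3)** The maximal correlation of a Gaussian pair is its largest canonical correlation [21].

Let $x,y\in\mathbb R^n$ be standard Gaussian with cross-covariance $R=\mathrm{diag}(\rho_i)$, where $1>\bar\rho\ge\rho_1\ge\dots\ge\rho_n\ge0$. Put
$$\ell_i=\frac{\rho_i^2}{1-\rho_i^2},\quad m_i=\frac{\rho_i}{1-\rho_i^2},\quad K=\mathrm{diag}(\ell_i),\quad M=\mathrm{diag}(m_i),\quad S=\operatorname{tr}K .$$
The mutual information is $I=\frac12\sum_i\log(1+\ell_i)\le S/2$. The log-density of $(x,y)$ relative to the product of its marginals is
$$\omega=I+x^TMy-\tfrac12(x^TKx+y^TKy).$$

We scale the heads so that $\mathbb E\|f\|^2=\mathbb E\|g\|^2=1$. By (G1), $1/\|f\|$ and $1/\|g\|$ are $O_P(1)$. Put $\kappa_0=\mathbb E\langle f,g\rangle$, $\Gamma=\beta\kappa_0$, and
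$$p=\langle f,g\rangle-\tfrac{\kappa_0}2(\|f\|^2+\|g\|^2),\qquad q_1=\|f\|^2-1,\qquad q_2=\|g\|^2-1 .$$
For $\kappa_0\neq0$, Taylor expansion gives
$$s=\Gamma+\beta p+\Gamma^{-1}h(\beta p,\Gamma q_1,\Gamma q_2)+\beta\,O(|p|^3+|q_1|^3+|q_2|^3),\tag{4}$$
where
$$h(w_0,w_1,w_2)=-\tfrac12w_0(w_1+w_2)+\tfrac18(w_1-w_2)^2 .$$
The remainder bound holds everywhere, because the cosine is bounded.

The first lemma is a finite-batch form of the Gibbs inequality.

**Lemma 5.** *Let $\beta=O(n)$. Let $y'$ have conditional density $w(x,\cdot)$ given $x$, relative to the marginal law of $y$. Suppose that $\log w(x,y')\le D+o_P(n)$, where $D=O(n)$ and $D\le\log N-cn$. Then, with $g'=g(y')$,*
$$\mathcal L_1\ge\beta\big(\mathbb E\cos(f,g')-\kappa\big)-D-o(n).$$

*Proof.* Fix $0<t<\min(c,1)$ and put $H(x)=\mathbb E[\cos(f,g')\mid x]$. Let $E_x$ be the set of texts with cosine at least $H(x)-t$ and with $w\le e^{D+tn}$.

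Markov's inequality applied to $1-\cos(f,g')$ shows that the first condition has conditional probability at least $t/3$. So for $x$ outside a set of probability $o(1)$, we have $\mathbb P(y'\in E_x\mid x)\ge t/4$. For such $x$, the marginal probability of $E_x$ is at least $\frac t4e^{-D-tn}$.

The expected number of negatives in $E_x$ tends to infinity. By Chebyshev's inequality, with probability $1-o(1)$,
$$\log\Big(\frac1N\sum_je^{s(x,y_j)}\Big)\ge\beta H(x)-D-t(\beta+n)+\log(t/12).$$
This also holds for $N=\infty$. The left side is always at least $-\beta$, so the exceptional event costs $o(n)$. Take expectations and let $t\to0$. ∎

We call $y'$ a *test of cost $D$*. Suppose that $(x,y')$ is centered Gaussian with covariance bounded above and below. Then $\log w$ has variance $O(n)$, so we may take $D=\mathbb E\log w$. In particular, the test $y'=y$ shows that $\mathcal L_1,\mathcal L_2\ge-I-o(n)$ whenever $\log N\ge I+cn$.

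**Lemma 6** (Rigidity). *Suppose that $I\ge cn$, $\beta\asymp n$, $\log N\ge I+cn$ and $\mathcal L\le-I+o(n)$. Then, in any embedding dimension:*

1. *$\|A\|_{op},\|B\|_{op}\to0$, $\ \kappa-\kappa_0\to0$ and $\liminf\kappa>0$.*
2. *The matrices $\beta B^TA-M$, $\ \Gamma A^TA-K$ and $\Gamma B^TB-K$ have nuclear norm $o(n)$.*
3. *Both $\|\mu_u\|^2$ and $\|\mu_v\|^2$ equal $1-\tau S/\kappa+o(1)$, and $\Delta^2=2(1-\kappa)(1-\tau S/\kappa)+o(1)$.*

*Proof.* Both directional losses equal $-I+o(n)$. So every test covered by Lemma 5 satisfies
$$\beta\big(\mathbb E\cos(f,g')-\kappa\big)\le D-I+o(n).\tag{5}$$
We will use *linear tests* $y'=y+tz$, where $z=Ex+Fy$, the matrices $E,F$ have operator norm at most one, and $t$ is small and fixed. Their cost is
$$\begin{aligned}D&=I-\log\det(\mathrm{Id}+tF)+\tfrac12(\mathbb E\|y'\|^2-n)\\&=I+t\,\mathbb E\langle Mx-Ky,z\rangle+O(nt^2).\end{aligned}\tag{6}$$
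Indeed, the linear coefficient in both lines is $\operatorname{tr}(ER)$, since $M-KR=R$ and $MR=K$.

[Step 1: the matched cosine concentrates.] Given $x$, draw two independent matching texts, and let $y'$ be the one with the larger cosine. Its density is at most $2e^\omega$, so it has cost $I$. By (5), the two cosines differ by $o(1)$ in mean absolute value.

Thus $\cos(f,g)$ is within $o(1)$ in $L^2$ of its conditional mean given $x$. By symmetry, the same holds given $y$. By (G3), its variance is at most $\bar\rho$ times itself plus $o(1)$. Hence $\cos(f,g)-\kappa\to0$ in probability.

[Step 2: $|\kappa|$ is bounded below.] Suppose that $\kappa\to0$ along a subsequence. By (G1), $\langle f,g\rangle\to0$ in $L^2$. By (G2), $\|A^Tb\|$, $\|B^Ta\|$ and $\|A^TB\|_F$ tend to zero. Also $\langle a,b\rangle+\gamma\to0$, where $\gamma=\mathbb E\langle Ax,By\rangle$.

Use $y'=(1+t)y$, with $t$ of the same sign as $\gamma$. It costs $I+O(nt^2)$, and
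$$\cos(f,g')=\frac{|t\gamma|}{\|f\|\|g'\|}+o_P(1).$$
The denominator is at most $4$ with probability at least $\frac12$. So (5) gives $|\gamma|\le C|t|+o(1)$. Therefore $\gamma\to0$ and $\langle a,b\rangle\to0$.

An independent text $y'$ now has $\mathbb E\cos(f,g')\to0$ and cost $0$. Then (5) gives $I\le o(n)$, a contradiction.

[Step 3: there are no large singular values.] Let $\xi$ be a top unit right singular vector of $B$, and fix $T>0$. The laws of $(x,y\pm T\xi)$ have densities bounded in $L^2$ relative to the law of $(x,y)$. Step 1 therefore gives $\cos(f,g\pm TB\xi)=\kappa+o_P(1)$. Since $\langle u,\cdot\rangle$ is linear,
$$\kappa\big(\|g+TB\xi\|+\|g-TB\xi\|-2\|g\|\big)=o_P(1).$$
By Step 2 and the triangle inequality, $T\|B\|_{op}\le\|g\|+o_P(1)$. As $T$ is arbitrary, $\|B\|_{op}\to0$. The same holds for $A$.

It follows that $u-f\to0$ and $v-g\to0$ in $L^2$. So $\mu_u-a$, $\mu_v-b$ and $\kappa-\kappa_0$ tend to zero.

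[Step 4: first-order conditions.] For a linear test, the variances of $\|f\|^2$, $\|g'\|^2$ and $\langle f,g'\rangle$ tend to zero. Hence
$$\mathbb E\cos(f,g')-\kappa=t\,\mathbb E\langle Ax-\kappa_0By,Bz\rangle+O(t^2)+o(1).$$
Insert this and (6) into (5), use both signs of $t$, and then let $t\to0$. For every sequence of matrices $E,F$ we obtain
$$\mathbb E\big\langle(\beta B^TA-M)x-(\Gamma B^TB-K)y,\ Ex+Fy\big\rangle=o(n).$$
The covariance of $(x,y)$ has a bounded inverse. Duality between the nuclear and operator norms gives two of the bounds in item 2, and symmetry gives the third.

Taking traces yields
$$\kappa\|A\|_F^2=\tau S+o(1),\qquad\kappa\|B\|_F^2=\tau S+o(1),\qquad\mathbb E\langle Ax,By\rangle=\tau S+o(1).$$
Thus $\liminf\kappa>0$. Also $\|a\|^2$ and $\|b\|^2$ equal $1-\tau S/\kappa+o(1)$, and $\langle a,b\rangle=\kappa-\tau S+o(1)$. This proves item 3. ∎

The proof also shows that $\langle\mu_u-\mu_v,u-\mu_u\rangle\to0$ in probability, and likewise for $v$. This gives the separation statements whenever $\Delta$ stays bounded away from zero.

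**Reference heads.** Let $0<\rho\le\min_i\rho_i$ and $\beta\rho>S$, and set $\rho_0=1$. For $i=0,\dots,n$, choose unit vectors $e_i,e_i'$ with $\langle e_i,e_i'\rangle=\rho/\rho_i$, such that different pairs span orthogonal subspaces. With $\Gamma=\beta\rho$, define
$$\sqrt\Gamma f=\sqrt{\Gamma-S}\,e_0+\sum_{i\ge1}\sqrt{\ell_i}\,x_ie_i,\qquad \sqrt\Gamma g=\sqrt{\Gamma-S}\,e_0'+\sum_{i\ge1}\sqrt{\ell_i}\,y_ie_i'.$$
These heads need at most $2n+2$ dimensions, and only $n+2$ if $\rho_1=\dots=\rho_n=\rho$. They satisfy $\kappa_0=\rho$ and
$$\beta\langle f,g\rangle=\Gamma-S+x^TMy,\quad \Gamma\|f\|^2=\Gamma-S+x^TKx,\quad \Gamma\|g\|^2=\Gamma-S+y^TKy.\tag{7}$$
In particular, $\beta p=\omega-I$.

**Lemma 7.** *Fix $\rho$ and suppose that $S/\Gamma\to\theta\in(0,1)$. For the reference heads, put $Y=n(\cos(f,g)-\rho)^2+n(\|g\|-1)^2$. There is a function $X(x)$, bounded in $L^4$, such that*
$$\mathbb E_y\big[e^{s(x,y)}(1+Y)\big]\le C\exp(\Gamma-I+CX^2),$$
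*where $\mathbb E_y$ integrates over the marginal law of $y$.*

*Proof.* [Step 1] By (7), $\|f\|,\|g\|\ge c_0>0$. For a large constant $C_0$, the chi-square tail gives $\mathbb E_y[(1+Y)\mathbf 1\{\|g\|>C_0\}]\le e^{-\beta-I}$. Since $s\le\beta$, we may restrict to $\|g\|\le C_0$.

For $w\in\mathcal W=[1/(2C_0),2/c_0]$, put
$$Q(w)=\beta w\langle u,g\rangle-\tfrac\Gamma2(w^2\|g\|^2-1).$$
If $w\|g\|=1+t$, then $Q(w)=s+\beta t(\cos(f,g)-\rho)-\Gamma t^2/2$. For $|t|\le n^{-1/2}$ we also have $1+n(w-1)^2\ge c(1+n(\|g\|-1)^2)$. Integrate over this range of $t$ and use $\sinh(z)/z\ge1+z^2/6$. This gives
$$e^s(1+Y)\le C\sqrt n\int_{\mathcal W}e^{Q(w)}\big(1+n(w-1)^2\big)\,dw.\tag{8}$$

[Step 2] The exponent $Q(w)$ is quadratic in $y$. Put $\alpha=1/\|f\|$ and $z_i=(1+\ell_i)/(1+w^2\ell_i)$. Since $m_i^2=\ell_i(1+\ell_i)$, Gaussian integration gives
$$\log\mathbb E_ye^{Q(w)}=\tfrac\Gamma2+(\Gamma-S)\big(w\alpha-\tfrac{w^2}2\big)-I+\tfrac12\sum_i\big[\log z_i+\alpha^2x_i^2(\ell_i+1-z_i)\big].$$
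Using $\alpha^2(\Gamma-S+x^TKx)=\Gamma$, this equals
$$\Gamma-I-\tfrac12(\Gamma-S)(w-\alpha)^2+\tfrac12\sum_i(\log z_i+1-z_i)+\tfrac12\sum_i(1-z_i)(\alpha^2x_i^2-1).$$

[Step 3] We have $1-z_i=(w^2-1)\ell_i/(1+w^2\ell_i)$, and the $\ell_i$ are bounded above and below. So the first sum is at most $-cn(w-1)^2$ on $\mathcal W$.

The factors $\ell_i/(1+w^2\ell_i)$ are monotone in $i$. Summation by parts therefore bounds the second sum by $C\sqrt n\,|w-1|X$, where
$$X=n^{-1/2}\max_j\Big|\sum_{i\le j}(\alpha^2x_i^2-1)\Big|.$$
Since $\alpha\le1/c_0$ and $|\alpha^2-1|\le C|q_1|$, Doob's inequality shows that $X$ is bounded in $L^4$. Thus
$$\log\mathbb E_ye^{Q(w)}\le\Gamma-I-cn(w-1)^2+CX^2.$$
Substituting into (8) proves the lemma. ∎

### A.3 Narrow embeddings

*Proof of Theorem 2.* Write $\iota(z)=-\frac12\log(1-z^2)$ and $Z(x)=\mathbb E_ye^{s(x,y)}$. For $\theta\le1$ set $q=\rho$. For $\theta>1$ define $q\in(0,\rho)$ by $\iota'(q)=\iota'(\rho)/\theta=\lim\beta/d$. Put
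$$D_*=\beta(\rho-q)+d\,\iota(q).$$
Convexity of $\iota$ gives $D_*\le I_d+o(d)$.

[Step 1: upper bound.] If $\theta<1$, use the reference heads on $d-2$ top coordinates. By Lemma 7, $\log Z-s\le-D_*+o_P(d)$.

If $\theta\ge1$, let $f$ and $g$ be the top $d$ coordinates of $x$ and $y$. The cosine with an independent text has density proportional to $(1-z^2)^{(d-3)/2}$. Laplace's method gives
$$\log Z=\beta q-d\,\iota(q)+o(d).\tag{9}$$
The matched cosine tends to $\rho$, so again $\log Z-s\le-D_*+o_P(d)$.

Jensen's inequality gives $\mathcal L_1\le\mathbb E\log(1/N+Ze^{-s})$, and the integrand is at most $2\beta+\log2$. By symmetry, $\inf\mathcal L\le-D_*+o(d)$ in case (a).

[Step 2: reduction.] Take near-minimizing heads. Project the whitened features onto $d$-dimensional subspaces that contain the row spaces of $A$ and $B$, and pass to canonical coordinates. The outputs are unchanged. We are now in the setting of A.2 with $n=d$, square matrices $A,B$, and all $\rho_i\le\rho$.

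[Step 3: $\theta\le1$.] We have $-I-o(d)\le\mathcal L\le-I_d+o(d)$ and $I\le I_d$. Hence $\sum_i(\rho-\rho_i)=o(d)$, and Lemma 6 applies.

Put $\ell=\rho^2/(1-\rho^2)$. The singular values $\sigma_i$ of $A$ satisfy
$$\sum_i(\sqrt\Gamma\sigma_i-\sqrt\ell)^2\le\sum_i|\Gamma\sigma_i^2-\ell|=o(d).$$
So $\sqrt{\Gamma/\ell}\,A$ is within $o(\sqrt d)$ of an orthogonal matrix in Frobenius norm. The same holds for $B$. Consequently $\Gamma\|B^TA\|_*=\ell d+o(d)$.

Lemma 6 also gives $\beta\|B^TA\|_*=\ell d/\rho+o(d)$. Dividing yields $\kappa\to\rho$. Then $\tau S/\kappa\to\theta$, and item 3 of Lemma 6 gives (3).

[Step 4: $\theta>1$.] Let $\Pi$ project onto the top $\lceil d^{1/2}\rceil$ right singular vectors of $B$, and put $B_0=B(\mathrm{Id}-\Pi)$. Obtain $A_0$ from $A$ by deleting its top $\lceil d^{1/4}\rceil$ singular values. Then
$$\|B_0\|_{op}\le d^{-1/4},\qquad\|A_0\|_{op}\le d^{-1/8},\qquad\|A-A_0\|_*=O(d^{1/8}).$$
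Computing variances gives
$$\|f\|^2=\|f-A_0x\|^2+\|A_0\|_F^2+o_P(1),\tag{10}$$
and likewise for $g$ and $B_0$.

Put $\lambda=q/\rho$, let $z$ be an independent standard Gaussian vector, and use the test
$$y'=\Pi y+(\mathrm{Id}-\Pi)\big(\lambda y+\sqrt{1-\lambda^2}\,z\big).$$
It is standard Gaussian. Its canonical correlations with $x$ are at most $\rho$, and all but $\lceil d^{1/2}\rceil$ of them are at most $q$. So its cost is at most $d\,\iota(q)+o(d)$.

Because $\|B_0\|_{op}\to0$, the variances of $\|g'\|^2-\|g\|^2$ and $\langle f,g-g'\rangle$ tend to zero. Their means are $0$ and $(1-\lambda)\gamma+O(d^{-1/8})$, where
$$\gamma=\mathbb E\langle A_0x,B_0y\rangle\le\rho\|A_0\|_F\|B_0\|_F .$$
Put $\pi_f=\min(1,\|A_0\|_F/\|f\|)$, and define $\pi_g$ likewise. By (10),
$$\cos(f,g)-\cos(f,g')=\frac{(1-\lambda)\gamma}{\|f\|\|g\|}+o_P(1)\le(\rho-q)\pi_f\pi_g+o_P(1).\tag{11}$$
Lemma 5 now gives $\mathcal L_1\ge-D_*-o(d)$, and by symmetry the same holds for $\mathcal L_2$. Near-optimality forces the mean of the left side of (11) to tend to $\rho-q$. Hence $\pi_f,\pi_g\to1$ in probability.

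By (10) and (G1), $f-A_0x\to0$ and $g-B_0y\to0$ in $L^2$. So $\|f\|,\|g\|\to1$ and $\mu_u,\mu_v\to0$. Also $\kappa=\gamma+o(1)$, and (11) gives $\gamma\to\rho$. This proves (a).

[Step 5: part (b).] Let $f$ and $g$ be the top $d$ coordinates, and put $\lambda=\tau/\tau_c<1$. For $t_j\ge0$ we have $\log(1+\sum t_j)\le\lambda^{-1}\log(1+\sum t_j^\lambda)$. Combine this with Jensen's inequality and with (9) at temperature $\tau_c$:
$$0\le\mathcal L+\log N\le\lambda^{-1}\,\mathbb E\log\Big(1+Ne^{-I_d+o(d)+(\rho-\cos(f,g))/\tau_c}\Big).$$
For each fixed $t>0$, the event $\cos(f,g)<\rho-t$ has exponentially small probability, and the integrand is $O(d)$ there. Off this event, the integrand is exponentially small if $t$ is small enough. ∎

### A.4 Wide embeddings

*Proof of Theorem 3.* Here $n=k$. For any heads, put $r=s-\Gamma-(\omega-I)$. Under the law of matched pairs,
$$\mathcal L_1+I=\mathbb E\log\mathbb E[e^r\mid x]-\mathbb Er\ge0.\tag{12}$$
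Let $\chi_T$ denote truncation to $[-T,T]$.

[Step 1: the limiting functional.] Put
$$W=k^{-1/2}\big(\omega-I,\ x^TKx-S,\ y^TKy-S\big),\qquad V=\mathbb E[W\mid x],\qquad U=W-V.$$
Write $y_i=\rho_ix_i+\sqrt{1-\rho_i^2}\,z_i$. Then $V$ is a normalized sum of multiples of $x_i^2-1$, and $U$ is a normalized sum of multiples of $x_iz_i$ and $z_i^2-1$. The coefficients are continuous functions of $\rho_i$.

By Lyapunov's central limit theorem, $V$ converges in law to a centered Gaussian vector $\bar V$. Likewise, the law of $U$ given $x$ converges in probability to that of a fixed centered Gaussian vector $\bar U$. Take $\bar U$ independent of $\bar V$, put $\bar h=h(\bar V+\bar U)$, and define
$$\Psi(\lambda)=\mathbb E\log\mathbb E[e^{\lambda\bar h}\mid\bar V]-\lambda\,\mathbb E\bar h\in[0,\infty].$$
Define $\Psi_T$ by replacing the exponent with $\chi_T(\lambda\bar h)$. Monotone and dominated convergence give $\Psi_T\to\Psi$ as $T\to\infty$.

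The function $\Psi$ is convex and $\Psi(0)=0$. The part of $\bar h$ that is quadratic in $\bar U$ is $\bar U_2(\bar U_2-4\bar U_0)/8$. Both factors have positive variance, because the corresponding coefficients of $z_i^2-1$ are $\rho_i^2$ and $3\rho_i^2$. Thus $\bar h$ is nonconstant given $\bar V$, and $\Psi(\lambda)>0$ for $\lambda>0$. By convexity,
$$\Psi(\lambda)>\Psi(\lambda_*)\quad\text{whenever }\lambda>\lambda_*>0\text{ and }\Psi(\lambda_*)<\infty.\tag{13}$$

[Step 2: the reference heads.] Let $\lambda_*=\lim k/(\beta\rho)$. By (4) and (7), $r=\lambda_*h(W)+o(1)$ in $L^2$. Equation (7) also gives the exact formula
$$r=\beta\Big[(\cos(f,g)-\rho)(1-\|f\|\|g\|)+\tfrac\rho2(\|f\|-\|g\|)^2\Big].$$
So on $\{Y\le H\}$, for $k\ge H$, we have $|r|\le C\big(H+k(\|f\|-1)^2\big)$. The last term is a function of $x$ and is $O_P(1)$.

Lemma 7 says that $\mathbb E[e^r(1+Y)\mid x]\le Ce^{CX^2}$. In particular, $\mathcal L+I=O(1)$. It also bounds the contribution of $\{Y>H\}$ to $\mathbb E[e^r\mid x]$ by $Ce^{CX^2}/H$. Therefore $\mathbb E[e^r\mathbf 1\{r>T\}\mid x]\to0$ in probability, as $k\to\infty$ and then $T\to\infty$. Now
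$$\log\mathbb E[e^r\mid x]-\log\mathbb E[e^{\chi_T(r)}\mid x]\le\log\Big(1+\mathbb E[e^r\mathbf 1\{r>T\}\mid x]\;e^{\mathbb E[|r|\,\mid x]}\Big).$$
The right side tends to zero in the same sense. It is at most $C+CX^2+\mathbb E[|r|\mid x]$, which is bounded in $L^2$. By (12), Step 1 and symmetry,
$$\limsup\,(\inf\mathcal L+I)\le\Psi(\lambda_*).\tag{14}$$

[Step 3: the residual of a near-minimizer is tight.] Now take the heads of the theorem. They satisfy $\mathcal L_1+I=O(1)$ and $\mathcal L_2+I=O(1)$, so Lemma 6 applies. Pass to a subsequence on which $\kappa\to\kappa_\infty>0$, and put
$$\lambda=\lim k/\Gamma=\lambda_*\rho/\kappa_\infty .$$

Let $F=\mathbb E[r\mid x]$ and $F'=\mathbb E[r\mid y]$. By Jensen's inequality and (12),
$$\mathbb E|r-F|=2\,\mathbb E(r-F)_+\le2\,\mathbb E\log\big(1+\mathbb E[e^{r-F}\mid x]\big)\le2(\log2+\mathcal L_1+I).$$
The same holds for $F'$, so $\mathbb E|F-F'|=O(1)$. Let $\nu$ be a median of $F$. By (G3),
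$$(1-\bar\rho^2)\operatorname{Var}\chi_T(F-\nu)\le\mathbb E\big(\chi_T(F-\nu)-\chi_T(F'-\nu)\big)^2\le CT.$$
This variance is at least $\frac14T^2\,\mathbb P(|F-\nu|\ge T)$. Hence $r-\nu=O_P(1)$.

[Step 4: the form of the residual.] Let $\xi$ be a top unit right singular vector of $B$, and write $B\xi=\sigma e$ with $\|e\|=1$. The shifts $y\mapsto y\pm\xi$ have densities bounded in $L^2$, and they change $\omega$ by $O_P(1)$. By Step 3, they change the cosine by $O_P(\tau)$. As in Lemma 6, linearity of $\langle u,\cdot\rangle$ gives
$$\|g+\sigma e\|+\|g-\sigma e\|-2\|g\|=O_P(\tau).$$
Since $\sigma\to0$, the left side is $\sigma^2(1-\langle b,e\rangle^2+o_P(1))$. Lemma 6 gives $1-\|b\|^2\ge c$. Thus $\|B\|_{op}=O(k^{-1/2})$, and likewise for $A$.

Consequently $p,q_1,q_2$ are $O(k^{-1/2})$ in every $L^j$. By (4), the centered quadratic $G=\beta p-(\omega-I)$ equals $r+O_P(1)$. Step 3 and (G1) give $\|G\|_{L^2}=O(1)$. Reading off its coefficients with (G2), we find that $\|\Gamma A^TA-K\|_F$ and $\|\Gamma B^TB-K\|_F$ are $O(1)$. Therefore, in every $L^j$,
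$$k^{-1/2}(\beta p,\Gamma q_1,\Gamma q_2)=W+\zeta+o(1),\qquad \zeta=2\Gamma k^{-1/2}\big(0,\langle a,Ax\rangle,\langle b,By\rangle\big).$$
The vector $\zeta$ is linear in $(x,y)$ and has bounded variance. Expanding $h(W+\zeta)$ in (4) gives
$$r=\lambda h(W)+G_1+G_2+\text{constant}+o(1)\quad\text{in }L^2.\tag{15}$$
Here $G_1$ is a centered quadratic, bounded in $L^2$, which collects $G$ and the terms quadratic in $\zeta$. The term $G_2$ is bilinear in $W$ and $\zeta$, so it is odd under $(x,y)\mapsto(-x,-y)$.

[Step 5: the extra terms cannot help.] Fix $T$. Put $\chi=\chi_T(\lambda h(W))$ and $\varphi=e^\chi/\mathbb E[e^\chi\mid x]$. Jensen's inequality gives
$$\log\mathbb E[e^r\mid x]\ge\log\mathbb E[e^\chi\mid x]+\mathbb E[\varphi\,(r-\chi)\mid x].\tag{16}$$
The function $\varphi$ is bounded and is invariant under $(x,y)\mapsto(-x,-y)$. So $\mathbb E\varphi G_2=0$.

We claim that $\mathbb E\varphi G_1\to0$. By Step 1, $\varphi=\Phi(V,U)+o_P(1)$ for a fixed bounded continuous function $\Phi$. This function is even, because $h$ is even and $\bar U$ is symmetric. By tightness and the Cauchy–Schwarz inequality, it suffices to treat smooth, compactly supported, even $\Phi$.

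Let $\gamma=(x,z)$, a standard Gaussian vector. Write $G_1=\langle l,\gamma\rangle+\gamma^TQ\gamma-\operatorname{tr}Q$, where $\|l\|$ and $\|Q\|_F$ are $O(1)$. The six coordinates of $(V,U)$ have the form $\gamma^TD_j\gamma-\operatorname{tr}D_j$, with $D_j$ symmetric and $\|D_j\|_{op}=O(k^{-1/2})$. Gaussian integration by parts gives
$$\mathbb E[G_1\Phi(V,U)]=\sum_j\mathbb E\big[\langle l+Q\gamma,2D_j\gamma\rangle\,\partial_j\Phi(V,U)\big].$$
Each inner product has bounded mean and variance $O(1/k)$. Each $\mathbb E\,\partial_j\Phi(V,U)$ tends to zero, since $\partial_j\Phi$ is odd and the limit law is symmetric. This proves the claim.

Where $\lambda h(W)<-T$ we have $\varphi\le1$. Combining (12), (15) and (16) therefore gives
$$\liminf(\mathcal L_1+I)\ge\Psi_T(\lambda)-\mathbb E(-T-\lambda\bar h)_+ .$$
Let $T\to\infty$, and argue symmetrically for $\mathcal L_2$. We obtain $\liminf(\mathcal L+I)\ge\Psi(\lambda)$.

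Steps 3 to 5 used only that $\mathcal L+I=O(1)$. They apply to the reference heads as well, so $\Psi(\lambda_*)<\infty$. Now (13) and (14) give $\lambda\le\lambda_*$, that is, $\kappa_\infty\ge\rho$.

[Step 6: conclusion.] For each $i$,
$$\kappa_0\,\beta(B^TA)_{ii}\le\tfrac12\Gamma\big((A^TA)_{ii}+(B^TB)_{ii}\big).$$
Fix $t>0$ and sum over the indices with $\rho_i\le\rho+t$, which form a positive fraction of all indices. The nuclear norm bounds the sum of absolute diagonal entries. So Lemma 6 gives $\kappa_0\sum m_i\le\sum\ell_i+o(k)$ over these indices. Since $\ell_i=\rho_im_i$, we get $\kappa_\infty\le\rho+t$.

Thus $\kappa\to\rho$ along the whole sequence, and item 3 of Lemma 6 gives (3). ∎

### A.5 Deep encoders

*Proof of Theorem 4.* [Step 1] Now $k$ is fixed. For the reference heads, (4) gives $s-\Gamma\to\omega-I$ in $L^1$ as $\tau\to0$, for both matched and independent pairs. The loss is Lipschitz in the scores, so their loss tends to the loss of the score $\omega$.

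Given an image and a shuffled batch of texts, the posterior of the matching index is the softmax of $\omega$. The excess of $\mathcal L_1$ over its value at $\omega$ is the expected KL divergence from this posterior to the softmax of $s$. For the encoders of the theorem, this divergence tends to zero, and so does its counterpart for $\mathcal L_2$.

Put $r=s-\omega$. By Pinsker's inequality, $r(x,y)-r(x,y')\to0$ and $r(x,y')-r(x',y')\to0$ in probability, for independent $x,x',y,y'$. Here we use that the matched law and the product law are fixed and equivalent. Subtracting a median of $r$ gives, under either law,
$$\cos(f,g)=\kappa_\tau+\tau\omega+o_P(\tau)\tag{17}$$
for bounded numbers $\kappa_\tau$. It remains to show that any nonzero limit point $\kappa_\infty$ lies in $(0,\rho]$.

[Step 2] For each encoder, choose a cell of probability at least $1/P$. Replace $f$ and $g$ by their affine extensions from these cells, scaled to have unit second moment. The polynomial
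$$\langle f,g\rangle^2-(\kappa_\tau+\tau\omega)^2\|f\|^2\|g\|^2$$
has degree at most $8$. By (17), it is $o(\tau)$ on a set of product measure at least $1/(2P^2)$. By (G1), all its coefficients are $o(\tau)$.

Pass to a subsequence on which $f$ and $g$ converge. Choose a product of closed balls on which the two limits do not vanish. There we may divide by $\|f\|^2\|g\|^2$ and, since $\kappa_\infty\ne0$, take square roots. After changing the sign of $f$ if necessary,
$$\langle u,v\rangle=\kappa_\tau+\tau\omega+o(\tau)\quad\text{in }C^2.\tag{18}$$

[Step 3] Fix $i$. Write $u',u''$ for derivatives in $x_i$, and $v'$ for the derivative in $y_i$. Since $f$ is affine,
$$u''=-\|u'\|^2u-2\psi u',\qquad\psi=\partial_{x_i}\log\|f\|,$$
and $\psi$ is bounded. Take the inner product with $v$ and use (18):
$$\kappa_\infty\|u'\|^2/\tau=\ell_i-2\psi\,(m_iy_i-\ell_ix_i)+o(1).$$
Neither the left side nor $\psi$ depends on $y$. Hence $\psi\to0$ and $\kappa_\infty\|u'\|^2/\tau\to\ell_i$. In particular, $\kappa_\infty>0$. Symmetrically, $\kappa_\infty\|v'\|^2/\tau\to\ell_i$.

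The mixed derivative of (18) gives $\langle u',v'\rangle/\tau\to m_i$. By the Cauchy–Schwarz inequality, $\kappa_\infty\le\ell_i/m_i=\rho_i$ for every $i$. ∎
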